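# A Short Regret Analysis for Restless Bandits under an Exogenous Global Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the restless multi-armed bandit (RMAB) problem in which an exogenous Markov chain selects the reward process of every arm. For this problem, Gafni, Yemini and Cohen proposed the Learning under Exogenous Markov Process (LEMP) algorithm and stated a logarithmic regret bound. We give a short, self-contained analysis of LEMP, with its original tuning, based on one elementary martingale inequality. The stated bound is false as printed: its leading term lacks a factor $1/\pi_*$, where $\pi_*$ is the smallest stationary probability of a global state. We prove the bound with this factor restored, and we prove it unchanged under an explicit condition on the instance. We also show that the exploitation phases incur only bounded regret. A two-arm example refutes the printed bound and attains our coefficient of $\log t$ exactly.

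## I. Introduction

In an RMAB problem, a player repeatedly selects one of $N$ arms, whose states keep evolving whether or not they are selected. Gafni, Yemini and Cohen [1] added a global Markov chain that determines which reward process each arm currently uses. In dynamic spectrum access, for example, the global state describes a primary user and the local states describe channel fading. Their LEMP algorithm alternates between exploration and exploitation phases, and adapts the exploration rate of each arm to its estimated gap.

### A. The Performance Guarantee under Study

The benchmark is a genie that knows the model and plays the arm of highest expected value given the last global state. Theorem 1 of [1], reproduced in (9) below, bounds the regret against this genie by an explicit logarithmic expression plus an unspecified constant.

Most of the proof in [1] concerns a random time after which the estimated exploration rates stay within prescribed limits. That time is shown to have finite mean through a cascade of union bounds, Lezaud's inequality [3], and a separate bound for empirical transition probabilities. A second round of concentration estimates then handles exploitation.

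### B. Main Results

1) *A shorter proof:* We use a single confidence event. When it holds, the phase selection rule itself certifies that the greedy arm is optimal, so no lower bound on the estimated rates is needed. The rates are also bounded by a deterministic constant, so an almost sure upper bound on them suffices, by Fatou's lemma. Hence the expected settling time of the rates never has to be estimated. The one concentration inequality we need is proved in Appendix A. Everything else is textbook probability.

2) *A necessary correction:* The printed inequality cannot be proved in general, because it is false (Section V). Appendix C of [1] compares the total number of samples of an arm with the exploration threshold. The algorithm, however, applies that threshold to each global state separately, and a rare state is sampled slowly. We prove the theorem with its leading term divided by $\pi_*$, for the same algorithm and tuning, and with every other term unchanged.

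3) *A sharper bound:* We replace the largest reward by the average gap of each arm, and the logarithmic exploitation term by a constant. The resulting coefficient of $\log t$ is attained. This also yields the printed inequality whenever the average gaps are small enough.

### C. Related Work

The closest work is [1] and its later version [2], and we know of no other analysis of LEMP. The algorithm combines the geometric phases of Liu, Liu and Zhao [4], regenerative sampling as in Tekin and Liu [5], and the adaptive rates of Gafni and Cohen [6]. The settling-time argument also comes from [6].

Several of our ingredients have precedents. Barak, Gafni, Ginzach and Cohen [7] obtain bounded exploitation regret for a different RMAB algorithm with a fixed exploration rate. Their bound also accounts for the time needed to fill a sampling quota in every state. Cowan and Katehakis [8] analyze forced exploration almost surely. The union bound over sample sizes is familiar from Auer, Cesa-Bianchi and Fischer [9].

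The martingale in Appendix A is the classical one of Donsker and Varadhan [10]. Glynn and Ormoneit [11] derive a Hoeffding inequality from the Poisson equation, and Moulos [12] derives one from hitting times. Their variance proxies are quadratic in the mixing parameter, whereas the tuning of LEMP calls for a linear one. We obtain it from a first-order test function, an elementary counterpart of the spectral perturbation in [3]. The bound on the Poisson solution by a trace (Kemeny's constant) is essentially due to Seneta [13].

## II. System Model and Problem Formulation

There are $N\ge2$ arms. The global state $(s_n)_{n\ge0}$ is an irreducible aperiodic Markov chain on a finite set $\mathcal S$, with transition probabilities $p_{ss'}$ and stationary distribution $(\pi_s)$. Let $\pi_*=\min_s\pi_s$.

For each arm $i$ and each $s\in\mathcal S$ there is an irreducible aperiodic local chain on a finite set $\mathcal X_s^i$ of positive rewards. It has transition matrix $P_s^i$, stationary distribution $\pi_s^i$ and stationary mean $\mu_s^i$. Its state in slot $n$ is $x_s^i(n)$. All chains are driven by independent randomness and are unaffected by the player. Reversibility is not assumed.

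In slot $n$ the player selects an arm $\phi(n)$ using past observations, and receives $x_{s_n}^{\phi(n)}(n)$. The sets $\mathcal X_s^i$ of a given arm are disjoint, so the reward reveals $s_n$. Define

$$
V_s^i=\sum_{s'}p_{ss'}\mu_{s'}^i,\qquad V_s^*=\max_iV_s^i,\qquad g_s^i=V_s^*-V_s^i,\qquad G_i=\sum_s\pi_sg_s^i .
$$

Fix an arm $i^*(s)$ attaining $V_s^*$. The regret is

$$
r(t)=\sum_{n=1}^t\mathbf 1\{g_{s_{n-1}}^{\phi(n)}>0\}\Big(x_{s_n}^{i^*(s_{n-1})}(n)-x_{s_n}^{\phi(n)}(n)\Big).\tag{1}
$$

Four points that are left loose in [1] are read as follows.

- Like the player, the genie chooses its arm before seeing the new global state, as the text of [1] describes.
- A local chain attached to $s$ may move in every slot, or only in slots with $s_n=s$. The proof covers both models.
- The second largest eigenvalue $\lambda_s^i$ of $P_s^i$ is taken in modulus. Two other readings are covered at the end of Appendix B.
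- $\Delta_s$ is the smallest nonzero value of $(g_s^i)^2$, or $\infty$ if there is none. The player knows a number $\Delta$ with $0<\Delta\le\min_s\Delta_s$. This is the convention of [2], and it includes the exact value used in [1].

Let $x_{\max}$ be the largest reward, so that $0\le G_i\le x_{\max}$. With extrema taken over all indices, set

$$
|\mathcal X_{\max}|=\max|\mathcal X_s^i|,\qquad V^*_{\max}=\max V_s^*,\qquad \bar\lambda_{\min}=1-\max\lambda_s^i,
$$

$$
\pi_{\min}=\min\pi_s^i(x),\qquad \hat\pi_{\max}=\max\{\pi_s^i(x),1-\pi_s^i(x)\}\ge\tfrac12 .
$$

We write $\mathcal F_n$ for the history of all global and local states through slot $n$. Logarithms are natural unless a base is shown. Implied constants may depend on the instance and the tuning, but not on $t$.

## III. The LEMP Algorithm

We recall the algorithm of [1].

### A. Estimators and parameters

Certain exploration slots, specified below, are *recorded*. Let $T_s^i(t)$ count the recorded slots of arm $i$ up to time $t$ that have global state $s$, and let $\hat\mu_s^i(t)$ be their average reward. Let $N_s(t)$ and $N_{ss'}(t)$ count the visits to $s$ and the transitions from $s$ to $s'$ within slots $1,\dots,t$. With $0/0=0$, put

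$$
\hat p_{ss'}=\frac{N_{ss'}}{N_s},\qquad \hat V_s^i=\sum_{s'}\hat p_{ss'}\hat\mu_{s'}^i,\qquad \hat g_s^i=\max_j\hat V_s^j-\hat V_s^i .
$$

The tuning constants are $\epsilon>0$,

$$
I_L=\frac{\bar\lambda_{\min}}{3072\big((x_{\max}+2)^2|\mathcal X_{\max}|\hat\pi_{\max}|\mathcal S|(V^*_{\max}+2)\big)^2},\qquad
I_G=\frac1{128\big((x_{\max}+2)|\mathcal S|(V^*_{\max}+2)\big)^2},
$$

and $L\ge L_0:=\max\{1/I_L,1/I_G\}/\big(16(V^*_{\max}+2)^2\big)$. The choice in [1] is $L=L_0$, and [2] allows any $L\ge L_0$. Since $I_L\le I_G$ and $(x_{\max}+2)^2\ge8x_{\max}$, we have

$$
c:=\frac2{\epsilon^2I_L}=\frac{32(V^*_{\max}+2)^2L_0}{\epsilon^2},\qquad
L_0\ge\frac{3072\,x_{\max}^2|\mathcal X_{\max}|^2|\mathcal S|^2}{\bar\lambda_{\min}}.\tag{2}
$$

The exploration rate of arm $i$ in state $s$ is

$$
H_s^i(t)=\max\Big\{c,\ \frac{4L}{\max\{\Delta,\ \hat g_s^i(t)^2-\epsilon\}}\Big\}\ \le\ \bar A:=\max\{c,4L/\Delta\}.\tag{3}
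$$

### B. Exploration phases

The first phase of each arm is one recorded play, made at initialization. For $k\ge2$, its $k$th phase has two sub-blocks. In SB1 the arm is played until its last recorded reward state reappears. In SB2 it is played for $4^{k-1}$ further slots, all recorded.

We call the recorded part of a phase a *block*. The first $k$ blocks of an arm have total length

$$
m_k=(4^k-1)/3,\qquad\text{so that}\qquad m_{k+1}=4m_k+1.\tag{4}
$$

The pseudocode of [1] also records the slot that ends SB1. Then $m_{k+1}\le4m_k+2$, and only lower-order terms below are affected.

### C. Exploitation phases

The $j$th exploitation phase lasts $2\cdot4^{j-1}$ slots and uses the estimates available at its start. After observing global state $s$, the player selects an arm maximizing $\hat V_s^i$. If the phase starts at time $t$, then $t\ge\frac23(4^{j-1}-1)$, so

$$
\text{an exploitation phase starting at time }t\text{ lasts at most }3t+2\text{ slots.}\tag{5}
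$$

### D. Phase selection conditions

When a phase ends at time $t\ge N$, call arm $i$ *deficient* if

$$
T_s^i(t)\le H_s^i(t)\log t\quad\text{for some }s.\tag{6}
$$

LEMP explores a deficient arm if there is one, and exploits otherwise. We allow any history-dependent choice among deficient arms.

A second rule in [1] explores a particular arm when $N_s(t)\le2\log t/(\epsilon^2I_G)$ for some $s$. Since $T_s^i\le N_s$ and $I_L\le I_G$, every arm is then deficient, so this rule is already covered.

In particular, if an exploitation phase starts at time $t$, then

$$
T_s^i(t)>H_s^i(t)\log t\ge c\log t\quad\text{for all }i,s.\tag{7}
$$

## IV. Regret Analysis

As in [1], let $\mathcal K_s=\{i:(g_s^i)^2-2\epsilon>\Delta_s\}$ and

$$
A_i=\begin{cases}\max\Big\{c,\ \displaystyle\max_s\frac{4L}{(g_s^i)^2-2\epsilon}\Big\},& i\in\mathcal K_s\text{ for all }s,\\[2mm] \bar A,&\text{otherwise.}\end{cases}\tag{8}
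$$

The additional entry $2/(\epsilon^2I_G)$ that appears in these maxima in [1] is at most $c$, and is omitted. The bound stated in [1, Theorem 1] is

$$
\mathbb E[r(t)]\le x_{\max}\sum_{i=1}^N\Big(4A_i\log t+1+M^i_{\max}\log_4(3A_i\log t+1)\Big)+x_{\max}C_0\Big\lceil\log_4\big(\tfrac32t+1\big)\Big\rceil+O(1).\tag{9}
$$

Here $M^i_{\max}$ is the largest mean hitting time in the local chains of arm $i$, and

$$
C_0=6N|\mathcal S|\Big(\frac{|\mathcal S||\mathcal X_{\max}|}{\pi_{\min}}+2|\mathcal S|\Big)\max_s\pi_s .
$$

**Theorem 1.** *In the model of Section II, for every $\epsilon>0$ and $L\ge L_0$, LEMP satisfies*

$$
\limsup_{t\to\infty}\frac{\mathbb E[r(t)]}{\log t}\le\frac4{\pi_*}\sum_{i=1}^NG_iA_i.\tag{10}
$$

*Consequently:*

*(a) Inequality (9) holds for all $t$ once the term $4A_i\log t$ is replaced by $(4A_i/\pi_*)\log t$.*

*(b) Inequality (9) holds unchanged if $\sum_iG_iA_i\le\pi_*x_{\max}\sum_iA_i$, and in particular if $|\mathcal S|=1$.*

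The proof uses the following notation.

**Definition 1.** For $t\ge N$, let $B_t$ be the event that

$$
T_s^i(t)\big(\hat V_s^i(t)-V_s^i\big)^2>L_0\log t\quad\text{for some }i,s.
$$

Let $n_i(t)$ be the number of exploration phases of arm $i$ that meet slots $1,\dots,t$. Let $R_i(t)=m_{n_i(t)}$ be the full length of their blocks.

*Proof of Theorem 1.* Lemma 1 is the concentration inequality, and Lemma 2 deduces that $B_t$ is rare. Lemmas 3 and 4 then treat the two types of phases. The lemmas are proved in Appendices A–E.

**Lemma 1.** *Let $(Y_j)_{j\ge1}$ be a finite Markov chain with respect to a filtration $(\mathcal G_j)$. Suppose its matrix $Q$ is irreducible and aperiodic, with stationary distribution $\nu$ and eigenvalues $1,z_2,\dots,z_d$. Let $K\ge\max\{1,\sum_{l\ge2}|1-z_l|^{-1}\}$. If all rows of $Q$ are equal, any $K\ge1$ is allowed.*

*Let $f$ take values in $[0,1]$, and let each index $j$ be selected or not in a $\mathcal G_j$-measurable way. Fix $m,k\ge1$ and $\eta>0$. Consider the event that at least $m$ indices are selected, the first $m$ of them form at most $k$ runs of consecutive integers, and the average of $f(Y_j)$ over these $m$ indices differs from $\nu f$ by more than $\eta$. Its probability is at most*

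$$
2\cdot3^k\exp\big(-m\eta^2/(8K)\big).
$$

Each interruption of sampling thus costs a factor $3$. We therefore need not join the blocks into one Markov path. This matters because SB1 restores the state of only one of an arm's $|\mathcal S|$ local chains.

**Lemma 2.** $\mathbb P(B_t)=O(t^{-3})$.

**Lemma 3.** *If an exploitation phase starts at time $t$ and $B_t$ does not occur, then the phase incurs no regret.*

**Lemma 4.** *For each arm $i$:*

*(i) Both $\mathbb E[n_i(t)]$ and the expected time spent in SB1 up to time $t$ are $O(\log\log t)$.*

*(ii) Almost surely, for all large $t$, some exploitation phase starts in $[t/5,t]$.*

*(iii) $\limsup_{t\to\infty}\mathbb E[R_i(t)]/\log t\le4A_i/\pi_*$.*

These four lemmas suffice for part (a), since a slot costs at most $x_{\max}$. The last lemma serves only to improve $x_{\max}$ to $G_i$.

**Lemma 5.** *The expected regret in the blocks of arm $i$ up to time $t$ is at most $G_i\mathbb E[R_i(t)]+O(\mathbb E[n_i(t)])$.*

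By (5) and Lemmas 2 and 3, the expected regret from exploitation, over any horizon, is at most

$$
x_{\max}\sum_{v\ge N}(3v+2)\,\mathbb P(B_v)<\infty .
$$

Lemmas 4(i) and 5 now give

$$
\mathbb E[r(t)]\le\sum_iG_i\,\mathbb E[R_i(t)]+O(\log\log t),
$$

and Lemma 4(iii) yields (10).

Let $C$ be the right side of (10). For every $b>0$ we have $\mathbb E[r(t)]\le(C+b)\log t+O(1)$ for all $t$. Take $b=x_{\max}C_0/\log4$, so that $b\log t$ is at most the $C_0$ term of (9). Part (a) follows from $G_i\le x_{\max}$. Under the condition in (b) we have $C\le4x_{\max}\sum_iA_i$, which proves (b). ∎

## V. A Counterexample and Tightness

Take $N=2$ and $\mathcal S=\{1,2\}$. Let the global states be i.i.d., with state $2$ having probability $\alpha\in(0,\frac12]$. Let the local rewards be i.i.d. and uniform on

$$
\mathcal X_1^1=\{5,6\},\quad\mathcal X_2^1=\{7,8\},\quad\mathcal X_1^2=\{1,2\},\quad\mathcal X_2^2=\{3,4\}.
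$$

Arm 1 is always optimal, and arm 2 has gap $4$ in both states. Thus $G_1=0$, $G_2=4$ and $\pi_*=\alpha$. Choose $\epsilon=1$, $\Delta=16$ and $L=L_0$. By (2), $4L/\Delta<c$, so $A_1=A_2=c$. Also $c=6144\,\big(200(V^*_{\max}+2)\big)^2$.

**Proposition 1.** *In this instance, $\limsup_{t\to\infty}\mathbb E[r(t)]/\log t=16c/\alpha$. Hence (10) holds with equality, and (9) is false for every $\alpha\le1/5$.*

*Proof.* The upper bound is (10). For the lower bound, fix $q>\alpha$ and let $t_k=\lceil e^{qm_k/c}\rceil$. By Lemma 4(ii) and (7), almost surely for all large $k$, an exploitation phase starts at some time $t'\le t_k$ with

$$
T_2^2(t')>c\log(t_k/5)\ge qm_k-c\log5 .
$$

Whether a slot is recorded is decided before its global state is drawn. By the strong law, the first $k$ blocks of arm 2 therefore contain only $(\alpha+o(1))m_k$ visits to state 2. So for large $k$, block $k+1$ has been completed by time $t'$, and arm 2 has been played at least $m_{k+1}\ge4m_k$ times by time $t_k$.

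Each play of arm 2 has conditional expected regret $4$ given the past. Fatou's lemma gives

$$
\liminf_{k\to\infty}\frac{\mathbb E[r(t_k)]}{\log t_k}\ge\frac{16c}q .
$$

Letting $q\downarrow\alpha$ proves the equality.

Finally, $x_{\max}=8$ and $C_0\le288$. The coefficient of $\log t$ in (9) is therefore at most $64c+2304/\log4<65c$, whereas $16c/\alpha\ge80c$ for $\alpha\le1/5$. ∎

## VI. Conclusion

The logarithmic regret of LEMP follows from one confidence bound, the phase selection rule, and Fatou's lemma. Exploitation contributes only a constant. The coefficient of $\log t$ is governed by the time needed to meet the sampling quota in every global state. This produces the factor $1/\pi_*$, which is missing from the original bound and cannot be removed.

## Appendix A: Proof of Lemma 1

Put $\bar f=f-\nu f$, so that $|\bar f|\le1$. We may assume $\eta<1$.

**Step 1: A function $h$ with $h-Qh=\bar f$ and $|h|\le K$.** If the rows of $Q$ are equal, take $h=\bar f$. Otherwise let $\Pi$ be the matrix with all rows equal to $\nu$, and let $\Gamma=\sum_{n\ge0}(Q^n-\Pi)$. Then $(I-Q)\Gamma=I-\Pi$, the rows of $\Gamma$ sum to zero, and $\operatorname{tr}\Gamma=\sum_{l\ge2}(1-z_l)^{-1}\le K$.

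For $x\ne y$ we have $\Gamma(x,y)=(Q\Gamma)(x,y)-\nu(y)$, which is smaller than the largest entry of column $y$. That entry is therefore $\Gamma(y,y)$. Hence

$$
h(x)=\sum_y\big(\Gamma(x,y)-\Gamma(y,y)\big)f(y)
$$

satisfies $h-Qh=\bar f$ and $-\operatorname{tr}\Gamma\le h\le0$.

**Step 2: The martingale.** Let $\theta=\eta/(4K)$ and $u=1+\theta h$, so that $\frac12\le u\le\frac32$. From $Qu=u-\theta\bar f$ and $1/u=1-\theta h/u$ we get

$$
\frac{Qu}u=1-\theta\bar f+\frac{\theta^2\bar fh}u\le\exp\big(-\theta\bar f+2K\theta^2\big).\tag{11}
$$

The process

$$
\Lambda_n=\prod_{j<n,\ j\text{ selected}}\frac{u(Y_{j+1})}{Qu(Y_j)}
=\prod_{j<n,\ j\text{ selected}}\frac{u(Y_{j+1})}{u(Y_j)}\cdot\frac{u(Y_j)}{Qu(Y_j)}
$$

is a positive martingale of mean one. Over a run of selected indices, the factors $u(Y_{j+1})/u(Y_j)$ telescope to at least $1/3$.

Suppose the first $m$ selected indices form at most $k$ runs, and the sum of $\bar f(Y_j)$ over them exceeds $m\eta$. By (11), one step after the last of them,

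$$
\Lambda_n\ge3^{-k}e^{m(\theta\eta-2K\theta^2)}=3^{-k}e^{m\eta^2/(8K)}.
$$

The maximal inequality $\mathbb P(\sup_n\Lambda_n\ge a)\le1/a$ bounds the upper tail. Replacing $(\bar f,h)$ by $(-\bar f,-h)$ bounds the lower tail. ∎

## Appendix B: Proof of Lemma 2

Set $K=2|\mathcal X_{\max}|/\bar\lambda_{\min}$, $w=\sqrt{40K\log t}$ and $k=\lfloor2+\log_4t\rfloor$. By (4), at most $k$ blocks of any arm have begun by time $t$. Also $3^k\le9t$ and $1\le k\le w^2$.

Apply Lemma 1 with $\eta=w/\sqrt m$ and sum over $m\le t$. Each application then fails with probability at most $t\cdot18t\cdot t^{-5}=18t^{-3}$. We make three applications for each triple $(i,s,s')$, and work outside the union of the failure events. We omit the index $i$ and the argument $t$, and assume $T_s\ge1$, since otherwise there is nothing to prove.

**Step 1: Rewards.** Observe the local chain $x_{s'}^i$ at the successive visits of the global chain to $s'$, with $\mathcal F$ stopped at those visits as the filtration. By independence and the strong Markov property, this is a Markov chain with matrix $Q=\mathbb E[(P_{s'}^i)^\tau]$. Here $\tau$ is the return time to $s'$ if local chains move in every slot, and $\tau=1$ otherwise.

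As a mixture of positive powers of $P_{s'}^i$, the matrix $Q$ is irreducible and aperiodic, with stationary distribution $\pi_{s'}^i$. Its nontrivial eigenvalues are $\mathbb E[z^\tau]$, where $z$ ranges over those of $P_{s'}^i$. Since $|\mathbb E[z^\tau]|\le|z|\le1-\bar\lambda_{\min}$, our $K$ is admissible.

Select the visits recorded for arm $i$, which form at most one run per block, and take $f(x)=x/x_{\max}$. We obtain

$$
\sqrt{T_{s'}}\,|\hat\mu_{s'}-\mu_{s'}|\le x_{\max}w.\tag{12}
$$

**Step 2: Transitions.** Let $\tau_j\ge1$ be the time of the $j$th visit to $s$. Put $Y_j=s_{\tau_j+1}$ and $\mathcal G_j=\mathcal F_{\tau_j+1}$. Given $\mathcal G_j$, the state $Y_{j+1}$ has distribution $p_{s\cdot}$. So this is a chain with equal rows on the support of $p_{s\cdot}$. Let $f$ be the indicator of $s'$.

First select all indices. At most one visit up to time $t$ has its successor after time $t$, so

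$$
|\hat p_{ss'}-p_{ss'}|\le\frac{w\sqrt{N_s}+1}{N_s}\le\frac{2w}{\sqrt{T_s}}.\tag{13}
$$

Next select only the visits recorded for arm $i$. At least $p_{ss'}T_s-w\sqrt{T_s}$ of them are followed by $s'$. These successors are themselves recorded by time $t$, with at most one exception per block. There are at most $\min\{k,T_s\}\le\sqrt{kT_s}\le w\sqrt{T_s}$ exceptions. Hence

$$
p_{ss'}\le\min\Big\{1,\frac{T_{s'}}{T_s}\Big\}+\frac{2w}{\sqrt{T_s}}\le\frac{\sqrt{T_{s'}}+2w}{\sqrt{T_s}}.\tag{14}
$$

**Step 3: Values.** Combining (12)–(14) with $0\le\hat\mu_{s'},\mu_{s'}\le x_{\max}$ gives

$$
|\hat V_s-V_s|\le\sum_{s'}\Big(x_{\max}|\hat p_{ss'}-p_{ss'}|+p_{ss'}|\hat\mu_{s'}-\mu_{s'}|\Big)\le\frac{5|\mathcal S|x_{\max}w}{\sqrt{T_s}}.
$$

Therefore, by (2),

$$
T_s(\hat V_s-V_s)^2\le\frac{2000\,x_{\max}^2|\mathcal X_{\max}||\mathcal S|^2}{\bar\lambda_{\min}}\log t\le L_0\log t.\qquad∎
$$

*Remark.* Step 1 needs only $|1-\zeta|\ge\bar\lambda_{\min}/2$ for the nontrivial eigenvalues $\zeta$ of $Q$. This also holds if $\lambda_s^i<1$ denotes the second eigenvalue of the multiplicative symmetrization used in [3], because then $|z|\le\sqrt{\lambda_s^i}$. When local chains move only in their own global state, it also holds if the eigenvalues are ordered by real part.

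## Appendix C: Proof of Lemma 3

Fix $s$ and omit it from the notation. Since $B_t$ does not occur and $L\ge L_0$, (3) and (7) give, for every arm $i$,

$$
|\hat V^i-V^i|<\sqrt{L/H^i}\le\tfrac12\max\{\sqrt\Delta,\ \hat g^i\}.
$$

Let $j$ be the greedy arm, so that $\hat g^j=0$, and let $i$ be an optimal arm. Then

$$
g^j+\hat g^i=(V^i-\hat V^i)+(\hat V^j-V^j)<\sqrt\Delta+\tfrac12\hat g^i .
$$

Thus $g^j<\sqrt\Delta$. Every nonzero gap is at least $\sqrt\Delta$, so $g^j=0$. This holds for every $s$, so the phase contributes nothing to (1). ∎

## Appendix D: Proof of Lemma 4

**Step 1: A pathwise bound.** Fix $q\in(0,\pi_*)$. Call $k$ *atypical* if arm $i$ completes $k$ blocks and some global state occurs fewer than $qm_k$ times in them.

Apply Lemma 1 to the global chain, selecting the recorded slots of arm $i$, with $f$ the indicator of a state and $\eta=\pi_*-q$. For some $\beta>0$, the probability that $k$ is atypical is at most $2|\mathcal S|3^ke^{-\beta m_k}$. By (4), the variable

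$$
W=\sum_{k\ge1}m_{k+1}\mathbf 1\{k\text{ is atypical}\}
$$

therefore has finite mean.

Let $U(t)=\max_{N\le v\le t}\max_sH_s^i(v)\log v$, so that $U(t)\le\bar A\log t$. Suppose $n_i(t)=k+1\ge2$. When phase $k+1$ was chosen, the arm was deficient, so some state had occurred at most $U(t)$ times in the first $k$ blocks. Thus either $k$ is atypical or $qm_k\le U(t)$. By (4), in all cases,

$$
R_i(t)\le\frac4q\,U(t)+1+W.\tag{15}
$$

**Step 2: Parts (i) and (ii).** By (15), $\mathbb E[R_i(t)]=O(\log t)$. Since $n_i(t)\le1+\log_4R_i(t)$, Jensen's inequality gives $\mathbb E[n_i(t)]=O(\log\log t)$.

The global state and all local states together form a finite Markov chain. An SB1 ends when this chain hits a set of the form $\{s_n=s,\ x_s^i(n)=x\}$. Such a set is reachable from every state, because the global chain and the matrix $Q$ in Step 1 of Appendix B are irreducible. Given the history at its start, each SB1 therefore has mean length bounded by a constant. The expected time in SB1 is thus $O(\mathbb E[n_i(t)])$, which proves (i).

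Let $Z(t)$ be the total exploration time of all arms up to time $t$. We have shown that $\mathbb E[Z(t)]=O(\log t)$, so $\sum_j2^{-j}Z(2^j)$ has finite mean. As $Z$ is nondecreasing, $Z(t)=o(t)$ almost surely.

For large $t$ there is therefore a last time $t'\le t$ at which an exploitation phase starts. By (5), $t\le t'+(3t'+2)+Z(t)$. Hence $t'\ge t/5$ for all large $t$, which proves (ii).

**Step 3: Part (iii).** Almost surely, two facts hold for all large $t$. First, $B_t$ does not occur, by Lemma 2 and the Borel–Cantelli lemma. Second, by (ii) and (7), $T_s^j(t)>c\log(t/5)\ge\frac c2\log t$ for all $j,s$. With (2), these facts give

$$
|\hat V_s^j(t)-V_s^j|\le\sqrt{2L_0/c}=\frac{\epsilon}{4(V^*_{\max}+2)}\quad\text{for all }j,s.
$$

So $|\hat g_s^i-g_s^i|\le\epsilon/\big(2(V^*_{\max}+2)\big)$. Since $0\le g_s^i\le V^*_{\max}$,

$$
(\hat g_s^i)^2\ge(g_s^i)^2-2g_s^i\,|\hat g_s^i-g_s^i|\ge(g_s^i)^2-\epsilon .
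$$

Comparing (3) with (8), we get $H_s^i(t)\le A_i$ for all $s$ and all large $t$. Hence $\limsup_tU(t)/\log t\le A_i$ almost surely.

Because $U(t)/\log t\le\bar A$, Fatou's lemma applied to $\bar A-U(t)/\log t$ gives $\limsup_t\mathbb E[U(t)]/\log t\le A_i$. Taking expectations in (15) and letting $q\uparrow\pi_*$ proves (iii). ∎

## Appendix E: Proof of Lemma 5

A block of arm $i$ begins just after a stopping time $\sigma$. The number $\ell$ of its slots that fall by time $t$ is $\mathcal F_\sigma$-measurable.

Condition first on $\mathcal F_\sigma$ and on the entire global path. At the $j$th visit to $s$ after $\sigma$, each local chain attached to $s$ has made at least $j$ transitions since $\sigma$. Its conditional mean is therefore within $C_1\rho^j$ of its stationary mean, for constants $C_1$ and $\rho<1$. These errors are summable over $j$ and $s$. So replacing the rewards in (1) by their stationary means changes the expected regret of the block by $O(1)$.

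Now condition only on $\mathcal F_\sigma$. After the replacement, averaging over $s_n$ given $\mathcal F_{n-1}$ turns the summand of slot $n$ into $g_{s_{n-1}}^i$. The global chain converges geometrically to its stationary distribution, so the conditional expectations of these $\ell$ terms sum to $\ell G_i+O(1)$.

Both constants are uniform over blocks and histories. Summing over the blocks that begin by time $t$, and using $G_i\ge0$, proves the lemma. ∎
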